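\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1in]{geometry}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\I{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{QuadFDR: Finite-Sample FDR Control for Cross-Validated\\ Discovery Thresholds at a Constant Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\texttt{NeuralFDR} learns a discovery threshold on some folds of the hypotheses, calibrates it on another fold with the mirroring estimator, applies it to a third, and merges the resulting lists. Each learner sees the data on which other learners are judged, so the merged list can exceed its nominal false discovery rate (FDR). We ask how many discoveries must be given up to make it valid in finite samples for every learner. For any correction that treats the lists separately, we show that the answer is at least of order $\sqrt n$ for $n$ hypotheses, even when the learner actually used is constant. We then show that a bounded number suffices if the lists are corrected jointly. Our algorithm, \texttt{QuadFDR}, combines the folds' mirror counts through their quadratic mean and drops the weakest discoveries until this estimate meets the target. It controls the FDR for independent null p-values and arbitrary learners, with no masking, censoring or retraining. If the learned thresholds satisfy a slope condition and their power agrees to within sampling noise, it drops $O(1)$ discoveries per fold in expectation, uniformly in $n$ and in the sparsity.
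\end{abstract}

\section{Introduction}
Features attached to hypotheses can greatly increase the number of discoveries in a multiple testing problem, provided that a good feature-dependent threshold can be learned. Cross validation is the simplest protection against overfitting, because it allows any learner to be trained on unaltered p-values. \texttt{NeuralFDR}, due to Xia, Zhang, Zou and Tse \cite{xia}, uses it as follows. For each of $M$ test folds, a second fold is set aside to fix the scale of the threshold, and the shape of the threshold is learned on the rest. The $M$ lists of discoveries are then merged.

Xia et al.\ prove that with probability $1-\beta$ the false discovery proportion (FDP) is at most $(1+\Delta)\alpha$. Here $\Delta=O\big(\sqrt{(M/\alpha n)\log(ML/\beta)}\big)$, $L$ is the number of candidate rules, and the chosen rules must reject a fixed fraction of the hypotheses. Absorbing a slack of this order into the level costs on the order of $\sqrt n$ discoveries. Without learning, the mirroring estimator is made valid just by adding one to the mirror count \cite{bc}. This suggests a question that, to our knowledge, has not been asked: \emph{can the cross-validated list also be made valid, for all learners at once, at the cost of a bounded number of discoveries?}

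\paragraph{Contribution.}
It can, but only if the folds are compared with each other. We propose \texttt{QuadFDR}, a deterministic step run after \texttt{NeuralFDR}, and prove three results.
\begin{enumerate}
\item \texttt{QuadFDR} has FDR at most $\alpha$ for every $n$, every $M$ and every learner (Theorem \ref{thm:fdr}).
\item Under a slope condition, it drops at most $C\sum_j\big(1+\E(\mu_j-\mu)^2/\mu\big)$ discoveries in expectation. Here $\mu_j$ is the population number of discoveries of the $j$th learned threshold, and $\mu>0$ is arbitrary (Theorem \ref{thm:cost}).
\item Every correction that acts on each list separately and is valid for all learners changes $\Omega(\sqrt n)$ decisions, in a problem where \texttt{QuadFDR} changes $O(1)$ (Theorem \ref{thm:lower}).
\end{enumerate}

\paragraph{Related works.}
AdaFDR \cite{adafdr}, the successor of \texttt{NeuralFDR}, calibrates on the test fold itself and also has an FDP bound with slack. Theorems \ref{thm:fdr} and \ref{thm:cost} cover this design too. Finite-sample FDR control is usually obtained by hiding information from the learner. AdaPT \cite{adapt} masks p-values, IHW \cite{ihw} censors the small ones and can fail without censoring, and RESET \cite{reset} withholds decoy labels. Conditional calibration \cite{fl} is a general alternative, but with a black-box learner it requires retraining as individual p-values are varied.

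The closest work is that of Li and Zhang \cite{lz}. They cross-fit a mirror procedure, convert each list to e-values as in \cite{rb}, and pass these, with leave-one-out weights, to e-BH \cite{wr}. Pournaderi \cite{pour} merges cross-fitted lists by halving the level or by e-BH. We know of no constant bound on the discoveries lost by such merges. With equal weights, e-BH in effect charges every fold the \emph{largest} of the mirror counts, whereas we charge their quadratic mean. One can also use bounds that hold for all thresholds at once. These pay a constant factor, such as the $1.93$ of Katsevich and Sabatti \cite{ks} (see also \cite{kr}), or a slack of at least square-root order \cite{mbr}.

Our proofs build on the reverse martingale arguments of \cite{sts,bc}. Higher moments of the FDP were studied in \cite{fz}, and the second factorial moment that we use is related to Sarkar's pairwise FDR \cite{sarkar}. Our final bound dominates many lists by one e-value, the form that \cite{closure} shows to be universal. The new ingredients are the transfer of factorial moments between folds, a maximal inequality with constant one, and the quadratic merge.

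\section{Preliminaries}\label{sec:prel}
Hypothesis $i\in\{1,\dots,n\}$ has a p-value $P_i\in(0,1)$, a feature $\mathbf X_i$, and an unobserved state $H_i$, with $H_i=0$ for a null. The FDP of a list is its fraction of nulls, taken to be zero for the empty list. The FDR is the expected FDP, and the target level is $\alpha\in(0,1)$.

\begin{assumption}\label{as}
Given all features, all states and the non-null p-values, the null p-values are independent and uniform. The vector of fold labels in $\{1,\dots,M\}^n$ is exchangeable and independent of the data.
\end{assumption}

A uniformly random split into equal folds is one example. Each test fold $j$ has a prescribed CV fold $j'$. \texttt{NeuralFDR} takes $j'\ne j$, and we also allow $j'=j$. A \emph{learner} is any measurable, possibly randomized, map from the data outside folds $j$ and $j'$ to a function $t_j(\mathbf x)\ge0$.

Call hypothesis $i$ \emph{low} if $P_i<1/2$ and \emph{high} if $P_i>1/2$. Its \emph{score} under $t_j$ is $\min(P_i,1-P_i)/t_j(\mathbf X_i)\in(0,\infty]$. A hypothesis is low with score below $\gamma$ exactly when $P_i<\min(\gamma t_j(\mathbf X_i),1/2)$. Among the hypotheses with score strictly below $\gamma\in[0,\infty]$, let
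\begin{itemize}
\item $R_j(\gamma)$ count the low ones in the test fold, and $V_j(\gamma)$ the nulls among these;
\item $D_j(\gamma)$ count the low ones in the CV fold;
\item $N_j(\gamma)$ count the high ones in the CV fold, and $N^0_j(\gamma)$ the nulls among these.
\end{itemize}
Thus $N_j$ is the mirroring estimator. We calibrate with the customary offset of \cite{bc}:
\begin{equation}\label{eq:tau}
\tau_j=\max\{\gamma\in[0,\infty]:\ 1+N_j(\gamma)\le\alpha D_j(\gamma)\},
\end{equation}
with $\tau_j=0$ if the set is empty. The maximum exists because the counts are left-continuous. A count written without an argument is evaluated at $\tau_j$. Note that $\tau_j>0$ implies $D_j\ge2$. The \emph{\texttt{NeuralFDR} list} consists of the $\sum_jR_j$ discoveries made at these scales.

\paragraph{Motivating example.}
Take three folds. The merged FDP is an average of the three fold-wise FDPs with weights $R_j/\sum_iR_i$. The weight of list 1 depends on the other two learners, and they were trained on the test and CV folds of list 1. Suppose a learner returns a weaker threshold when its training data contain unusually many small p-values. The same data, used as a CV fold, make list 1 unusually liberal. List 1 then gains weight just when its FDP is high. The proof of Theorem \ref{thm:lower} shows that this pushes the FDR above $\alpha$.

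\section{Algorithm Description}\label{sec:alg}
There are three obstacles to a cheap correction.

\textbf{First}, the mirror count is observed on one fold and the false discoveries are made on another. No concentration argument is needed to connect them, because $\tau_j$ does not change when test and CV discoveries exchange folds. Write $(x)_1=x$ and $(x)_2=x(x-1)$.

\begin{lemma}\label{lem:transfer}
(Transfer between folds) Under Assumption \ref{as}, for $r\in\{1,2\}$,
\[
\E\left[\frac{(V_j)_r}{(R_j)_r}\cdot\frac{(D_j)_r}{(N_j^0+r)_r}\ ;\ R_j\ge r\right]\le1 .
\]
\end{lemma}

With $r=1$ and \eqref{eq:tau}, this shows that each of the $M$ lists has FDR at most $\alpha$. Only the merge is at fault. The case $r=2$ is what will repair it.

\textbf{Second}, a correction must lower the scales after looking at all folds. The other folds carry information about fold $j$ through their learners, so the lowered scale is not a stopping time. We need a bound that holds for all $\gamma\le\tau_j$ at once and loses no constant factor. We get one by continuing to count a fraction $\eps$ of each mirror point that is removed. Fix $\eps\in(0,1/2]$ and put $a=1+\eps^{-1}\log_2(1/\eps)$. The default $\eps=1/2$ gives $a=3$.

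\begin{lemma}\label{lem:max}
(Maximal inequality) Arrange $v$ letters $\mathsf V$ and $w$ letters $\mathsf N$ in uniformly random order. Let $(v',w')$ range over the letter counts of all prefixes of this word. Then
\[
\E\max_{(v',w')}\left(\frac{(v'-a)_+}{(1-\eps)w'+\eps w+a+1}\right)^2\le\frac{(v)_2}{(w+2)_2}.
\]
\end{lemma}

\textbf{Third}, the dependence between the $M$ lists is arbitrary. With second moments in hand, the Cauchy--Schwarz inequality handles this, at the price of replacing a mean by a quadratic mean. For counts of size $\mu$ that differ by order $\sqrt\mu$, the two means differ by only $O(1)$.

\begin{definition}
(The quadratic mirroring estimator) Let $\rho_j=\sqrt{(R_j)_2/(D_j)_2}$, with $\rho_j=0$ if $R_j\le1$. For $\bm\gamma=(\gamma_1,\dots,\gamma_M)$ with $\gamma_j\le\tau_j$, define
\begin{align*}
B_j(\gamma_j)&=\rho_j\big[(1-\eps)N_j(\gamma_j)+\eps N_j+a+1\big],\\
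\widehat{FD}(\bm\gamma)&=M\bigg(a+\sqrt{a^2+\frac1M\sum_{j=1}^MB_j(\gamma_j)^2}\bigg).
\end{align*}
\end{definition}

\begin{algorithm}[h]
\caption{\texttt{QuadFDR}}
\begin{algorithmic}[1]
\State Train each $t_j$ and compute $\tau_j$ by \eqref{eq:tau}.
\For{$k=0,1,\dots,\max_jR_j$}
\State Let $\gamma_j^{(k)}$ be the largest $\gamma\le\tau_j$ with $R_j(\gamma)\le(R_j-k)_+$, for each $j$.
\If{$\widehat{FD}(\bm\gamma^{(k)})\le\alpha\sum_jR_j(\gamma_j^{(k)})$}
\State \Return the discoveries of all folds at the scales $\bm\gamma^{(k)}$.
\EndIf
\EndFor
\State \Return the empty list.
\end{algorithmic}
\end{algorithm}

Each pass drops the weakest remaining discovery of every fold. Once the scores are available, the algorithm needs only sorting and counting.

\section{A Numerical Illustration}
The following is a hand calculation with hypothetical counts, similar in size to the GTEx results in \cite{xia}. Take $M=3$, $j'=j$, $\alpha=0.1$ and $\eps=1/2$. Suppose the $R_j$ are $11800$, $12000$ and $12200$, and the $1+N_j$ are $1180$, $1200$ and $1220$. The budget $\alpha\sum_jR_j$ is $3600$.

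The quadratic estimate is $3618.3$. Of the excess, $18$ comes from the fixed offsets and $0.3$ from the imbalance between folds. If each dropped discovery takes $0.4$ mirror points with it, the algorithm stops at $k=62$ and keeps $99.5\%$ of the list. Equally weighted e-BH keeps all three lists only if $M\max_j(1+N_j)$ is within the budget, and here the excess is $60$. Now multiply the central counts by $100$ and their spread by $10$, as sampling noise would. The excess for e-BH becomes $600$, while ours remains $18.3$.

\section{Theoretical Guarantees}\label{sec:theory}
All proofs are in the Supplemental Materials.

\paragraph{FDR control for every learner.}
\begin{theorem}\label{thm:fdr}
(FDR control) Under Assumption \ref{as}, for all $n$, $M$ and learners,
\[
\E\left[\sup_{\gamma_1\le\tau_1,\dots,\gamma_M\le\tau_M}\frac{\sum_jV_j(\gamma_j)}{\widehat{FD}(\bm\gamma)}\right]\le1 .
\]
Hence any data-dependent choice of scales $\gamma_j\le\tau_j$ with $\widehat{FD}(\bm\gamma)\le\alpha\sum_jR_j(\gamma_j)$ has FDR at most $\alpha$, where the empty list may be returned instead. In particular, \texttt{QuadFDR} has FDR at most $\alpha$.
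\end{theorem}

\begin{remark}
The proof is unchanged if the offset in \eqref{eq:tau} is any constant larger than $1$, or if the score is any learned function of $\mathbf X_i$ and $\min(P_i,1-P_i)$. Neither the number $L$ of candidate rules nor a minimum fraction of discoveries appears.
\end{remark}

\paragraph{The cost of the correction.}
For the remaining results we use the model of \cite{xia}. The tuples $(P_i,\mathbf X_i,H_i)$ are i.i.d., the p-value has a conditional density $f(p\mid\mathbf x)$, null p-values are uniform given the feature, and all folds have size $m=n/M$. For a fixed function $t$, let $F_t(\gamma)$ and $G_t(\gamma)$ be the expected numbers of low and of high hypotheses with score below $\gamma$ in one fold. Both are continuous and nondecreasing on $[0,\infty]$.

\begin{definition}\label{def:reg}
(Regular threshold) Let $\ell\in(\alpha,1]$ and $\eta\in(0,1)$. The function $t$ is \emph{$(\ell,\eta)$-regular with yield $\nu>0$} if $(F_t,G_t)$ takes the value $(\nu,\alpha\nu)$, if $F_t(\infty)\ge(1+\eta)\nu$, and if
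\[
\ell\,\big(F_t(\gamma')-F_t(\gamma)\big)\le G_t(\gamma')-G_t(\gamma)\le F_t(\gamma')-F_t(\gamma)
\]
whenever $\gamma<\gamma'$ and $F_t(\gamma)\ge(1-\eta)\nu$.
\end{definition}

The yield is the expected number of discoveries per fold under population calibration. The slope condition says that marginal discoveries are less reliable than average ones. Suppose $f(p\mid\mathbf x)$ is nonincreasing in $p$. Then the upper inequality is automatic. The lower one holds if the local false discovery rate $\P(H_i=0\mid P_i=p,\mathbf X_i=\mathbf x)$ is at least $\ell$ along the curve $p=\gamma t(\mathbf x)$ at which $F_t$ reaches $(1-\eta)\nu$.

\begin{theorem}\label{thm:cost}
(Constant cost) Suppose $(1-\eps)\ell>\alpha$ and each $t_j$ is almost surely $(\ell,\eta)$-regular, with random yield $\mu_j$. Let $\Lambda$ be the number of discoveries that \texttt{QuadFDR} drops from the \texttt{NeuralFDR} list. For every $\mu>0$,
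\[
\E\Lambda\le C\sum_{j=1}^M\left(1+\frac{\E(\mu_j-\mu)^2}{\mu}\right),
\]
where $C$ depends only on $\alpha,\eps,\ell$ and $\eta$.
\end{theorem}

\begin{remark}
The cost is $O(M)$ whenever $\E(\mu_j-\mu)^2=O(\mu)$. The learners need not be accurate or return similar functions; only their yields must agree. Now let $\mu$ be the best yield in the learner's class and $\delta_j=1-\mu_j/\mu$. Imperfect learning lowers the total yield by $\mu\sum_j\E\delta_j$, while validity costs only $O(M+\mu\sum_j\E\delta_j^2)$. If $\delta_j$ is quadratic in a parameter error, as at a smooth optimum, then an $L^4$ error of order $\mu^{-1/4}$ already gives constant cost.
\end{remark}

\paragraph{Separate corrections cannot match this.}
A \emph{fold-local correction} replaces each list $j$ by a subset of fold $j$ computed from $t_j$, the data in folds $j$ and $j'$, and independent randomness. It may depend on $n$, on $j$ and even on the true distribution. Larger offsets, lower levels, fold-wise confidence bounds and random thinning are all of this kind. Its \emph{cost} is the expected size of the symmetric difference between its merged output and the \texttt{NeuralFDR} list.

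\begin{theorem}\label{thm:lower}
(Square-root lower bound) Fix $\alpha\in(0,1)$ and $M\ge3$, and let $j'=j+1\bmod M$. There are an i.i.d.\ model, two $(1,\alpha/2)$-regular functions $t^+$ and $t^-$, and $c>0$ such that the following hold for all large multiples $n$ of $M$.
\begin{enumerate}
\item For some learner with values in $\{t^+,t^-\}$, the same for all folds, the \texttt{NeuralFDR} list has FDR at least $\alpha+c/\sqrt n$.
\item Any fold-local correction with FDR at most $\alpha$ for this learner has cost at least $c\sqrt n$ for one of the two constant learners $t_j\equiv t^+$ and $t_j\equiv t^-$.
\end{enumerate}
\end{theorem}

\begin{remark}
For both constant learners, \texttt{QuadFDR} with $\eps<1-\alpha$ has cost $O(1)$ by Theorem \ref{thm:cost}. The proof also shows that every valid procedure, fold-local or not, has cost $\Omega(\sqrt n)$ for the learner in part 1. So the bound in Theorem \ref{thm:cost} must contain some term that measures disagreement between the learners.
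\end{remark}

\section{Discussion}
Cross-validated thresholds can be given finite-sample FDR control without restricting the learner, and when the folds agree the cost is a bounded number of discoveries. Several limitations remain. A nonempty output has at least $2aM/\alpha$ discoveries, so the method is meant for large studies. If the yields differ by a constant factor, \texttt{QuadFDR} stays valid but may drop much or all of the list. We have not optimized the constant in Theorem \ref{thm:cost} or run experiments. Finally, the proofs use independent and exactly symmetric null p-values. We do not know whether a constant cost is possible under local dependence.

\clearpage
\begin{center}\textbf{\large Supplemental Materials}\end{center}
\appendix

\section{Proofs of the Theoretical Results}
We omit the index $j$ when only one test fold is under discussion.

\subsection{Proof of Lemma \ref{lem:transfer}}\label{sec:pf1}
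Let $J$ be the union of folds $j$ and $j'$. Condition on $J$, the labels and data outside $J$, the learner's randomness, all features and states, the non-null p-values, and $\min(P_i,1-P_i)$ for $i\in J$. The scores in $J$ are now fixed. What remains random are the labels in $J$, which are exchangeable, and the \emph{sides} (low or high) of the nulls in $J$, which are independent fair coins independent of the labels.

\emph{Step 1: moving to the CV fold.} Let $U$ be the number of nulls counted by $D$. We claim that the expectation in the lemma is at most $\E[(U)_r/(N^0+r)_r]$. This is immediate if $j'=j$. Otherwise fix the sides, and let $A$ be the set of low hypotheses in $J$ with score below $\tau$. Permuting the labels within $A$ preserves $D(\gamma)$ and $N(\gamma)$ for all $\gamma\ge\tau$. It therefore preserves $\tau$, $A$, $R$, $D$ and $N^0$. The label configurations thus split into orbits, and on each orbit the test discoveries form a uniform $R$-subset of $A$, whose complement is the set of CV discoveries. Suppose $A$ contains $h$ nulls and $R\ge r$, so that $D\ge2$. Then $(V)_r/(R)_r$ and $(U)_r/(D)_r$ both have mean $(h)_r/(|A|)_r$ on the orbit. The claim follows.

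\emph{Step 2: optional stopping.} Now fix the labels instead. Order the $q$ nulls of the CV fold by score, breaking ties by index. Let $U_k$ be the number of low ones among the first $k$, and put
\[
Z_k=\frac{(U_k)_r}{(k-U_k+r)_r},\qquad \mathcal F_k=\sigma(U_k,\dots,U_q).
\]
Given $\mathcal F_k$, the $k$th null is low with probability $U_k/k$. With $u=U_k$ and $w=k-u$,
\[
\E[Z_{k-1}\mid\mathcal F_k]=Z_k\,\frac{(u-r)+(w+r)\I_{\{w>0\}}}{k}\le Z_k .
\]
Moreover $\E Z_q=2^{-q}\sum_{u=r}^q\binom q{u-r}\le1$. Let $K$ be the number of CV nulls with score below $\tau$. The event $\{K\ge k\}$ says that some $\gamma$ above the $k$th score satisfies the inequality in \eqref{eq:tau}, so it lies in $\mathcal F_k$. Thus $K$ is a reverse stopping time, and $\E[(U)_r/(N^0+r)_r]=\E Z_K\le1$. \qed

\subsection{Proof of Lemma \ref{lem:max}}
Put $b=a-1$. It suffices to show that, for all $v,w\ge0$,
\begin{equation}\label{eq:star}
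\E\max_{(v',w')}\left(\frac{(v'-b)_+}{(1-\eps)w'+\eps w+b+1}\right)^2\le\Big(\frac v{w+1}\Big)^2 .
\end{equation}
Indeed, the lemma is trivial for $v=0$. For $v\ge1$, delete a uniformly chosen $\mathsf V$ and insert an $\mathsf N$ in a uniformly chosen position. This gives a uniform word with counts $(v-1,w+1)$. Each old prefix corresponds to a new prefix with counts $v''\ge v'-1$ and $w''\le w'+1$. So the maximum in the lemma is at most the maximum in \eqref{eq:star} for the new word, whose mean is at most $(v-1)^2/(w+2)^2\le(v)_2/(w+2)_2$.

Inequality \eqref{eq:star} is trivial if $v\le b$ or $w=0$, so assume $v>b$ and $w\ge1$. Set
\[
y=\frac v{w+1},\qquad L=w+1+b,\qquad \sigma=\frac{1+y}{2\eps},\qquad \lambda=2\eps b=2\log_2(1/\eps)\ge2 .
\]
Note that $b(1+y)=\lambda\sigma$.

\emph{Step 1: reduction to a random walk.} Let $g_1,\dots,g_{w+1}$ be the lengths of the possibly empty runs of $\mathsf V$ cut out by the letters $\mathsf N$, read from the end of the word. The longest prefix with $w'=w-k$ has $v'=v-g_1-\dots-g_k$. Its denominator in \eqref{eq:star} is $d_k=L-(1-\eps)k\in[\eps L,L]$. With
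\[
Z=\max_{0\le k\le w}\sum_{i\le k}\big((1-\eps)y-g_i\big),
\]
we have $v'-b\le yd_k+Z-\lambda\sigma$. The maximum in \eqref{eq:star} is therefore at most $\phi(Z)$, where
\[
\phi(x)=\max_{d\in[\eps L,L]}\Big(y+\frac{x-\lambda\sigma}d\Big)_+^2
\]
is convex and nondecreasing.

\emph{Step 2: comparison with an exponential variable.} Let $Z^*$ be defined like $Z$ from independent copies of the $g_i$. Lemma \ref{lem:na}, applied to $x\mapsto\phi(x_+)$, gives $\E\phi(Z)\le\E\phi(Z^*)$. Lemma \ref{lem:gap} with $\theta=1/\sigma$ gives $\E e^{((1-\eps)y-g_1)/\sigma}\le1$. The maximal inequality for nonnegative supermartingales then yields $\P(Z^*\ge x)\le e^{-x/\sigma}$. Hence $\E\phi(Z)\le\E\phi(\sigma\xi)$, where $\xi$ is standard exponential.

\emph{Step 3: the computation.} Let $\delta=\sigma/(yL)$. Since $yL=v+by>\lambda\sigma$, we have $\delta<1/\lambda$. The ratio $\phi(\sigma\xi)/y^2$ equals $(1+\delta(\xi-\lambda))^2$ for $\xi\le\lambda$, and $(1+\delta(\xi-\lambda)/\eps)^2$ for $\xi>\lambda$. So
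\begin{align*}
\frac{\E\phi(\sigma\xi)}{y^2}
&=1-2\delta(\lambda-1)+\delta^2(\lambda^2-2\lambda+2)+e^{-\lambda}\big[2\delta(\eps^{-1}-1)+2\delta^2(\eps^{-2}-1)\big]\\
&\le1+\delta\Big\{-\lambda+\frac2\lambda+\frac{e^{-\lambda}}{\eps^2}\Big[2\eps(1-\eps)+\frac2\lambda\Big]\Big\}.
\end{align*}
Here $-\lambda+2/\lambda\le-1$, the square bracket is at most $3/2$, and $e^{-\lambda}/\eps^2=(2/e)^\lambda\le4/e^2$. The expression in braces is at most $-1+6/e^2<0$, which proves \eqref{eq:star}. \qed

\subsection{Proof of Theorem \ref{thm:fdr}}
Define
\[
Y_j=\sup_{\gamma\le\tau_j}\left(\frac{(V_j(\gamma)-a)_+}{B_j(\gamma)}\right)^2
\]
if $R_j\ge2$, and $Y_j=0$ otherwise. In both cases $V_j(\gamma)\le a+B_j(\gamma)\sqrt{Y_j}$ for all $\gamma\le\tau_j$.

We first show that $\E Y_j\le1$. Condition as in Section \ref{sec:pf1}. Consider the nulls counted by $V$ or by $N^0$, ordered by score and then by index. Write $\mathsf V$ for the first kind and $\mathsf N$ for the second. Permuting the pairs (label, side) among these nulls preserves the probability of the configuration. It also preserves $D(\gamma)$ and $N(\gamma)$ for $\gamma\ge\tau$, and hence $\tau$, $R$, $D$, $V$, $N^0$ and this set of nulls. On each orbit the word is therefore uniform. For $\gamma\le\tau$, the pair $(V(\gamma),N^0(\gamma))$ gives the letter counts of a prefix. Since $N^0(\cdot)\le N(\cdot)$, Lemma \ref{lem:max} and then Lemma \ref{lem:transfer} give
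\[
\E Y_j\le\E\left[\frac{(V)_2}{\rho^2\,(N^0+2)_2}\ ;\ R\ge2\right]\le1 .
\]

Now fix $\bm\gamma$. Let $\bar Y=M^{-1}\sum_jY_j$, $S^2=M^{-1}\sum_jB_j(\gamma_j)^2$ and $z=\widehat{FD}(\bm\gamma)/M$, so that $S^2=z^2-2az$. By the Cauchy--Schwarz inequality,
\[
\frac1M\sum_jV_j(\gamma_j)\le a+S\sqrt{\bar Y}\le a+\frac{S^2}{2z}+\frac{z\bar Y}2=z\,\frac{1+\bar Y}2 .
\]
So the supremum in the theorem is at most $(1+\bar Y)/2$, which has mean at most $1$. Any list satisfying $\widehat{FD}(\bm\gamma)\le\alpha\sum_jR_j(\gamma_j)$ has FDP at most $\alpha$ times this supremum. \qed

\subsection{Proof of Theorem \ref{thm:cost}}\label{sec:pf2}
The positive constants $c$ and $C$ depend only on $\alpha,\eps,\ell,\eta$ and may change from line to line. In Steps 1 and 2 we condition on $t_j$, which is independent of the data in folds $j$ and $j'$. We write $F$, $G$ and $\nu=\mu_j$ for its curves and yield.

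\emph{Step 1: locating $\tau$.} Let $\psi(x)=x^2/(\nu+x)$, and let $\gamma(u)$ be the largest $\gamma$ with $F(\gamma)\le u$. Every count at a nonrandom scale is binomial, so Lemma \ref{lem:ch} applies to it.

Choose $\theta>1$ with $\alpha\theta<\ell$, and put $x_i=\theta^ix$ for $x>0$ and $i\ge0$. If $\nu+x_i<F(\tau)\le\nu+x_{i+1}$, then
\[
N(\gamma(\nu+x_i))\le\alpha D(\gamma(\nu+x_{i+1})).
\]
This can occur only if $\nu+x_i<F(\infty)$. In that case the left side has mean at least $\alpha\nu+\ell x_i$ and the right side has mean at most $\alpha\nu+\alpha\theta x_i$. The probability is thus at most $2e^{-c\psi(x_i)}$. Since $\psi(x_i)\ge\theta^i\psi(x)$, summing over $i$ gives $\P(F(\tau)>\nu+x)\le Ce^{-c\psi(x)}$ when $\psi(x)\ge1$. When $\psi(x)<1$ this bound is trivial.

If $x\le\eta\nu$ and $F(\tau)<\nu-x$, then $1+N(\gamma)>\alpha D(\gamma)$ at $\gamma=\gamma(\nu-x)$. There $\E N(\gamma)\le\alpha\nu-\ell x$ and $\alpha\E D(\gamma)=\alpha\nu-\alpha x$. So the probability is at most $Ce^{-c\psi(x)}$, trivially so if $(\ell-\alpha)x<2$. The bound at $x=\eta\nu$ covers $\eta\nu<x\le\nu$ after decreasing $c$. Hence
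\[
\P(|F(\tau)-\nu|\ge x)\le Ce^{-c\psi(x)}\qquad\text{for all }x>0 .
\]
When $|F(\tau)-\nu|<x$, each count at $\tau$ lies between its values at $\gamma((\nu-x)_+)$ and $\gamma(\nu+x)$. This gives $\P(|R-\nu|\ge2x)\le Ce^{-c\psi(x)}$, and so
\begin{equation}\label{eq:var}
\E[(R-\nu)^2\mid t_j]\le C(1+\nu).
\end{equation}
For a small constant $\zeta\in(0,\eta/4)$, let $\mathcal E$ be the event that $F(\tau)$, $R$, $D$, $G(\tau)/\alpha$ and $N/\alpha$ all lie within $\zeta\nu$ of $\nu$. The same sandwich with $x=\alpha\zeta\nu/2$, together with the upper slope bound, gives $\P(\mathcal E^c\mid t_j)\le Ce^{-c\nu}$. On $\mathcal E$ we have $0<\tau<\infty$.

\emph{Step 2: the effect of dropping $k$ discoveries.} Finite scores are almost surely distinct. Let $\mathcal F$ record $t_j$, $\tau$ and, for each hypothesis in folds $j$ and $j'$, its fold, its side, and the maximum of its score and $\tau$. Given $\mathcal F$, on $\{0<\tau<\infty\}$, the scores below $\tau$ are independent. The low ones have distribution function $F/F(\tau)$ and the high ones $G/G(\tau)$. To see this, note that $\tau$ is the score of some high CV hypothesis. Given that hypothesis $i$ has score $s$, the event $\{\tau=s\}$ depends on the other scores only through their maxima with $s$. It therefore does not affect the conditional law of the scores below $s$. Summing over $i$ gives the assertion. Note also that $\mathcal E\in\mathcal F$.

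Fix $\ell'\in(\alpha/(1-\eps),\ell)$ and $\kappa\in(\ell'/\ell,1)$. For $k\le\eta\nu/2$ let $\Delta_k=N-N(\gamma^{(k)})$. On $\mathcal E$, for $k\ge1$, let $I_k=[\gamma(F(\tau)-\kappa k),\tau)$. This interval lies in the range of the slope condition. Given $\mathcal F$, the numbers of low test scores and of high CV scores in $I_k$ are binomial. Their means are, respectively,
\[
\text{at most }\ \kappa k\,\frac{1+\zeta}{1-\zeta}\qquad\text{and at least }\ \ell\kappa k\,\frac{1-\zeta}{1+\zeta}.
\]
Take $\zeta$ small enough that these bounds are below $(1-c)k$ and above $(\ell'+c)k$. If the first number is less than $k$, then $\gamma^{(k)}$ lies to the left of $I_k$, and $\Delta_k$ is at least the second number. Hence $\P(\Delta_k<\ell'k\mid\mathcal F)\le2e^{-ck}$ on $\mathcal E$. Let $K$ be the largest $k\le\eta\nu/2$ with $\Delta_k<\ell'k$, or $0$ if there is none. Then
\[
\E[K;\mathcal E]\le C,\qquad \Delta_k\ge\ell'(k-K)_+\quad\text{for all }k\le\eta\nu/2 .
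\]

Write $B^{(k)}=B(\gamma^{(k)})$. Whenever $\tau>0$ we have $(R-1)/D\le\rho\le R/(D-1)$. By \eqref{eq:tau},
\begin{equation}\label{eq:B}
B^{(k)}=\rho(N+a+1)-\rho(1-\eps)\Delta_k\le\alpha R+\frac{(a+\alpha)R}{D-1}-\rho(1-\eps)\Delta_k .
\end{equation}
In particular $B^{(k)}\le CR$ always, for every $k$. Decrease $\zeta$ if necessary, and choose constants $\nu_0\ge1$ and $\delta\in(0,\alpha]$ such that $\rho(1-\eps)\ell'\ge\alpha+\delta$ and $R/(D-1)\le2$ on $\mathcal E$ whenever $\nu\ge\nu_0$. In that case \eqref{eq:B} gives
\begin{equation}\label{eq:drift}
B^{(k)}\le\alpha(R-k)-\delta k+C(1+K)\qquad\text{for }0\le k\le\eta\nu/2 .
\end{equation}

\emph{Step 3: passing to the common value $\mu$.} Let $s_j=1+\E(\mu_j-\mu)^2/\mu$. We use the inequality $x\le2\mu+(x-\mu)^2/\mu$ several times. If $\mu<2\nu_0$, then \eqref{eq:var} gives
\[
\E\Lambda\le\sum_j\E R_j\le C\sum_j(1+\E\mu_j)\le C\sum_js_j,
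\]
and we are done. So assume $\mu\ge2\nu_0$. Put $k_0=\eta\mu/4$ and
\[
T_j=\frac{(R_j-\mu)^2}\mu,\qquad W_j=\max_{0\le k\le k_0}\big(B_j^{(k)}-\alpha(R_j-k)+\delta k\big)_+ .
\]
By \eqref{eq:var}, $\E T_j\le Cs_j$. We always have $W_j\le C(R_j+\mu)\le C(\mu+T_j)$. On $\mathcal E_j\cap\{|\mu_j-\mu|\le\mu/2\}$, inequality \eqref{eq:drift} gives $W_j\le C(1+K_j)$. By Step 1 and Chebyshev's inequality, the complement of this event has probability at most $Ce^{-c\mu}+4s_j/\mu\le Cs_j/\mu$. Therefore $\E W_j\le Cs_j$. We also have
\begin{equation}\label{eq:W}
W_j^2/\mu\le C(W_j+T_j),
\end{equation}
because $W_j\le C\mu$ if $R_j\le2\mu$, and $W_j\le C(R_j-\mu)$ otherwise.

\emph{Step 4: stopping.} A bar denotes an average over $j$. For $k\le k_0$, let $z=\alpha\mu-(\alpha+\delta)k\ge\alpha\mu/2$ and $e_j=\alpha(R_j-\mu)+W_j$. Then $0\le B_j^{(k)}\le z+e_j$. Using $\sqrt x\le(x+z^2)/(2z)$ and then \eqref{eq:W},
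\[
\frac{\widehat{FD}(\bm\gamma^{(k)})}M\le2a+\Big(\frac1M\sum_j(z+e_j)^2\Big)^{1/2}\le2a+z+\bar e+\frac{\overline{e^2}}{2z}\le\alpha(\bar R-k)-\delta k+Q,
\]
where $Q=C(1+\bar W+\bar T)$ does not depend on $k$. Pass $k$ retains at least $M(\bar R-k)$ discoveries. So if $\lceil Q/\delta\rceil\le k_0$, the algorithm ends by that pass, and $\Lambda\le M\lceil Q/\delta\rceil\le CMQ$. Otherwise $\mu\le CQ$, and $\Lambda\le M\bar R\le M(2\mu+\bar T)\le CMQ$. Thus $\E\Lambda\le CM\,\E Q\le C\sum_js_j$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}
\emph{The model.} Let $\mathbf X$ be uniform on $\{0,1\}$ and independent of $(P,H)$. Let non-null p-values be uniform on $(0,1/8)$. Put $q=1/(1+3\alpha)$ and $\P(H=0)=4\alpha q$. Then
\[
\P(P<1/4)=q,\qquad \P(P<1/4,\,H=0)=\P(P>3/4)=\alpha q .
\]
Take $t^+\equiv1$ and $t^-(\mathbf x)=\I_{\{\mathbf x=1\}}$, and put $\beta^+=1$ and $\beta^-=1/2$. For $t^\pm$, the values of $F/(\beta^\pm qm)$ at $\gamma=1/8$, $1/4$ and $\infty$ are $1-\alpha/2$, $1$ and $1+\alpha$. The increments of $F$ and $G$ agree for $\gamma\ge1/8$. So $t^\pm$ is $(1,\alpha/2)$-regular with yield $\beta^\pm qm$.

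The \emph{switching learner} returns $t^-$ if more than a fraction $q$ of its training p-values are below $1/4$, and $t^+$ otherwise. Let $s(j)\in\{+,-\}$ be its choice for fold $j$, and let $\beta_j=\beta^{s(j)}$.

\emph{Part 1.} Apply $t^s$ at the fixed scale $\gamma=1/4$ to fold $i$. Let $r_i^s$, $v_i^s$ and $u_i^s$ be the resulting numbers of discoveries, false discoveries and mirror points. The variables
\[
A_i^s=\frac{v_i^s-\alpha r_i^s}{\sqrt m},\qquad \tilde A_i^s=\frac{u_i^s-\alpha r_i^s}{\sqrt m},\qquad \xi_i=\frac{r_i^+-qm}{\sqrt m}
\]
are centered. They converge jointly to a Gaussian vector that is independent across folds. The choice $s(j)$ is determined by the sign of $\sum_{i\ne j,j+1}\xi_i$.

Suppose first that fold $j$ uses a fixed $t^s$. The process
\[
Z(\gamma)=m^{-1/2}\{V_j(\gamma)-\alpha R_j(\gamma)-N_j(\gamma)+\alpha D_j(\gamma)\}
\]
has mean zero at every $\gamma$, because no non-null hypothesis is high. It is thus a linear combination of four centered empirical processes. By Step 1 of Section \ref{sec:pf2}, which uses only $\ell>\alpha$, we have $\tau_j\to1/4$ and $R_j/m\to\beta^sq$ in probability. By the same step, $0<\tau_j<\infty$ and $R_j\ge qm/4$ outside an event of exponentially small probability. When $0<\tau_j<\infty$, maximality of $\tau_j$ gives $|N_j-\alpha D_j|\le2$. Asymptotic equicontinuity of empirical processes now yields
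\[
m^{-1/2}(V_j-\alpha R_j)=Z(1/4)+o_P(1)=A_j^s-\tilde A_{j+1}^s+o_P(1).
\]
This holds for both values of $s$. So under the switching learner,
\begin{equation}\label{eq:clt}
\sqrt m\,(FDP-\alpha)=\frac{\sum_j\big(A_j^{s(j)}-\tilde A_{j+1}^{s(j)}\big)}{q\sum_j\beta_j}+o_P(1).
\end{equation}
The Dvoretzky--Kiefer--Wolfowitz inequality bounds $\E\sup_\gamma Z(\gamma)^2$ uniformly in $m$. Together with the exponential bound above, this shows that the left side of \eqref{eq:clt} is bounded in $L^2$. The fraction on the right is almost everywhere continuous under the Gaussian limit. Hence $\sqrt m(FDR-\alpha)$ converges to the mean of this fraction under that limit, which we now compute.

Directly from the definitions,
\[
\mathrm{Cov}(A_i^s,\xi_i)=0,\qquad \mathrm{Cov}(\tilde A_i^s,\xi_i)=-\alpha\beta^sq,\qquad \mathrm{Var}(\xi_i)=q(1-q).
\]
Conditioning the Gaussian vector on $\xi_1,\dots,\xi_M$ shows that the limit is
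\[
\frac{\alpha}{q(1-q)}\sum_j\E[\omega_j\,\xi_{j+1}],\qquad \omega_j=\frac{\beta_j}{\sum_i\beta_i}.
\]
Fix all the $\xi_i$ except $\xi_{j+1}$. Then $\beta_j$ is constant, and every other $\beta_i$ is nonincreasing in $\xi_{j+1}$. Moreover $\beta_{j+2}$ is not constant, since for $M\ge3$ fold $j+1$ is a training fold for fold $j+2$. So $\omega_j$ is a nondecreasing, nonconstant function of the centered Gaussian $\xi_{j+1}$, and $\E[\omega_j\xi_{j+1}]>0$. Thus $FDR\ge\alpha+c_1/\sqrt n$ for some $c_1>0$ and all large $n$.

\emph{Part 2.} For lists $\mathcal A\ne\emptyset$ and $\mathcal A'$, the numbers of discoveries and of false discoveries each differ by at most $|\mathcal A\triangle\mathcal A'|$. Therefore
\[
|FDP(\mathcal A')-FDP(\mathcal A)|\le2\,|\mathcal A\triangle\mathcal A'|/|\mathcal A| .
\]
The \texttt{NeuralFDR} list has at least $qn/4$ elements outside an event of exponentially small probability. So any procedure with cost at most $2\kappa\sqrt n$ under the switching learner has FDR at least $\alpha+(c_1-16\kappa/q-o(1))/\sqrt n$. With $\kappa=c_1q/32$, this exceeds $\alpha$ for large $n$.

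Finally, suppose a fold-local correction has cost at most $\kappa\sqrt n$ for both constant learners. Its cost is a sum over folds. Under the switching learner, $t_j$ is independent of the data in folds $j$ and $j+1$, so the $j$th term is a weighted average of its values for $t^+$ and $t^-$. The total cost is then at most $2\kappa\sqrt n$, and the correction fails to control the FDR. Both parts hold with $c=\kappa$. \qed

\subsection{Ancillary lemmas}
In the first two lemmas, $v,w\ge1$, the vector $(g_1,\dots,g_{w+1})$ is uniform over nonnegative integer vectors with sum $v$, and $y=v/(w+1)$.

\begin{lemma}\label{lem:na}
(Negative association) Let $g_1^*,\dots,g_w^*$ be independent copies of $g_1$. For every real $h$ and every convex nondecreasing $\phi$,
\[
\E\,\phi\Big(\max_{1\le k\le w}\sum_{i\le k}(h-g_i)\Big)\le\E\,\phi\Big(\max_{1\le k\le w}\sum_{i\le k}(h-g_i^*)\Big).
\]
\end{lemma}
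\begin{proof}
The vector $(g_i)$ is Dirichlet compound multinomial with all parameters equal to one, so it is negatively associated \cite{jp}. The same is then true of $(h-g_i)$. Theorem 1 of \cite{shao} states that the mean of a convex nondecreasing function of the maximal partial sum of negatively associated variables is at most its value for independent variables with the same marginals.
\end{proof}

\begin{lemma}\label{lem:gap}
For $\theta\ge0$, $\ \E e^{-\theta g_1}\le\exp\big(-\theta y+\theta^2y(1+y)/2\big)$.
\end{lemma}
\begin{proof}
Let $g$ be geometric on $\{0,1,\dots\}$ with mean $y=\E g_1$. For $0\le s\le v+1$,
\[
\P(g_1\ge s)=\prod_{i<s}\frac{v-i}{v+w-i},\qquad \P(g\ge s)=\Big(\frac v{v+w+1}\Big)^s .
\]
The ratio of these starts at $1$, and its successive quotients decrease until it reaches $0$. So the differences $d_s=\P(g_1\ge s)-\P(g\ge s)$ are first nonnegative and then nonpositive, and they sum to zero. Since $e^{-\theta s}$ is nonincreasing,
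\[
\E e^{-\theta g}-\E e^{-\theta g_1}=(e^\theta-1)\sum_{s\ge1}e^{-\theta s}d_s\ge0 .
\]
The second derivative of $\theta\mapsto\log\E e^{-\theta g}$ is the variance of a geometric variable with mean at most $y$, hence at most $y(1+y)$. Taylor's theorem completes the proof.
\end{proof}

\begin{lemma}\label{lem:ch}
(Chernoff bounds) Let $Z$ be binomial and $\lambda,x>0$. If $\E Z\le\lambda$, then $\P(Z\ge\lambda+x)\le e^{-x^2/(2\lambda+x)}$. If $\E Z\ge\lambda$, then $\P(Z\le\lambda-x)\le e^{-x^2/(2\lambda)}$.
\end{lemma}

\end{document}
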